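\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the log-concave R\'enyi entropy power inequality of order below one: overlapping sums and fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marsiglietti and Melbourne found an exponent $\alpha(r)$ that makes the R\'enyi entropy power of order $r\in(0,1)$ superadditive for independent log-concave random vectors. By means of optimal transport and the slicing theorem, we extend their inequality to overlapping sums indexed by any fractional partition. The exponent is dimension-free and at most an absolute constant times $\alpha(r)$, hence optimal up to that constant. For two summands in $\R^n$ we show that the best exponent is asymptotic to $\frac n{n+1}\alpha(r)$ as $r\to0$, and on the line we determine it exactly for all sufficiently small $r$.
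\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $f$, and let $r\in(0,1)$. Its R\'enyi entropy and entropy power of order $r$ are
\[
h_r(X)=\frac1{1-r}\log\int_{\R^n}f^r,\qquad N_r(X)=e^{\frac2n h_r(X)}.
\]
The limit $r\to1$ gives the Shannon entropy $h=h_1$. We call $X$ log-concave if $\log f$ is concave. The Shannon--Stam entropy power inequality (EPI) is the case $r=\kappa=1$ of
\begin{equation}\label{eq:epi}
N_r^\kappa(X+Y)\ge N_r^\kappa(X)+N_r^\kappa(Y),\qquad X,Y\text{ independent}.
\end{equation}
This inequality becomes stronger as $\kappa$ decreases.

For orders above one, Bobkov and Chistyakov \cite{BC} proved an EPI with a multiplicative constant, and Bobkov and Marsiglietti \cite{BMa} and Li \cite{Li} proved \eqref{eq:epi} with suitable exponents. For $r\in(0,1)$, the main theorem of Marsiglietti and Melbourne \cite{MM} gives \eqref{eq:epi} for log-concave $X,Y$ with $\kappa$ equal to
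\[
\alpha(r)=\frac{(1-r)\log2}{(1+r)\log(1+r)+r\log\frac1{4r}}.
\]
Rioul \cite{Ri} found a transport proof, and Li, Marsiglietti and Melbourne \cite{LMM} treated weaker concavity assumptions. Write $\alpha_n(r)$ for the least $\kappa$ such that \eqref{eq:epi} holds for all log-concave $X,Y$ in $\R^n$. Wu and Li \cite{WL} recently proved that $\alpha_n(r)\to\alpha(r)$ as $n\to\infty$, so $\alpha(r)$ is the best dimension-free exponent. An improvement must therefore strengthen the form of the inequality or make use of the dimension. We pursue both directions.

For independent $X_1,\dots,X_k$ and nonempty $S\subset[k]=\{1,\dots,k\}$, put $X_S=\sum_{i\in S}X_i$. A \emph{fractional partition} is a family of numbers $\beta_S\ge0$ with $\sum_{S\ni i}\beta_S=1$ for every $i$. The work of Artstein, Ball, Barthe and Naor \cite{ABBN}, Madiman and Barron \cite{MB}, and Madiman and Ghassemi \cite{MG} gives $N_1(X_{[k]})\ge\sum_S\beta_SN_1(X_S)$. This contains the monotonicity of entropy in the central limit theorem. Since the sets $S$ overlap, it cannot be obtained by iterating the EPI. Bobkov, Madiman and Wang \cite{BMW} conjectured a corresponding Young inequality, but for orders below one their conjecture implies a volume inequality that is false \cite{FMMZ}. We know of no earlier inequality of the following form for any $r\in(0,1)$.

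\begin{theorem}\label{thm:frac}
There is an absolute constant $C$ with the following property. Let $r\in(0,1)$ and
\[
\kappa\ge\min\{\gamma(r),\,C\alpha(r)\},\qquad\text{where}\quad \gamma(r)=\frac{1-r}{r\log\frac1{r(2-r)}}.
\]
For all $n,k$, all independent log-concave $X_1,\dots,X_k$ in $\R^n$, and every fractional partition $\beta$,
\begin{equation}\label{eq:frac}
N_r^\kappa(X_1+\dots+X_k)\ge\sum_S\beta_S\,N_r^\kappa(X_S).
\end{equation}
\end{theorem}

In particular, $N_r^\kappa(X_1+\dots+X_k)/k$ is nondecreasing in $k$ for i.i.d.\ log-concave summands. By \cite{WL}, no dimension-free exponent below $\alpha(r)$ is possible in \eqref{eq:frac}. Our exponent exceeds $\alpha(r)$ by a bounded factor, and $\gamma(r)/\alpha(r)\to1/\log2\approx1.44$ as $r\to0$.

We next lower the exponent in \eqref{eq:epi} itself. As $r\to0$, the bounds of \cite{MM} leave $\alpha_1(r)/\alpha(r)$ anywhere between $\frac12-o(1)$ and $1$. The strict inequality $\alpha_n(r)<\alpha(r)$ of \cite{WL} does not quantify the gap. We find its leading order in every dimension.

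\begin{theorem}\label{thm:dim}
For each fixed $n\ge1$, as $r\to0$,
\[
\frac{\log2}{\alpha_n(r)}=\frac{n+1}n\,r\log\frac1r+O_n(r).\qquad\text{Consequently,}\quad \frac{\alpha_n(r)}{\alpha(r)}\to\frac n{n+1}.
\]
\end{theorem}

On the line the exponent can thus be asymptotically halved. The Laplace distribution was used in \cite{MMisit} to bound the optimal exponent from below, and we show that it is extremal for small orders.

\begin{theorem}\label{thm:line}
There is $r_0>0$ such that, for $0<r\le r_0$,
\[
\alpha_1(r)=\alpha_L(r):=\frac{(1-r)\log2}{2\log\Big(e^r(2r)^{-r}\int_r^\infty t^re^{-t}\,dt\Big)}.
\]
With this exponent, two i.i.d.\ Laplace variables give equality in \eqref{eq:epi}.
\end{theorem}

\section{Preliminaries}

Throughout, $s=(1-r)/r$, so that $1+s=1/r$. We write $D$ for relative entropy and $I$ for mutual information. If $X$ has density $f$, the \emph{escort} $X^{(p)}$ has density $f^p/\int f^p$. Escorts, marginals and independent sums of log-concave vectors are log-concave.

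Let $X$ be log-concave. If $h(W)$ and $D(W\|X)$ are finite, expanding the relative entropies gives the classical identity
\begin{equation}\label{eq:gibbs}
s\,h_r(X)=s\,h(W)-D(W\|X)+(1+s)D(W\|X^{(r)}).
\end{equation}
Hence $s\,h_r(X)\ge s\,h(W)-D(W\|X)$, with equality when $W$ has the law of $X^{(r)}$.

Fradelizi, Madiman and Wang \cite{FMW} proved that $\varphi(p)=\log(p^n\int f^p)$ is concave on $(0,\infty)$ for log-concave $f$. Put $\chi(t)=(1+t)\log(1+t)$. Since $\varphi(1)=0$, comparing chords gives
\begin{equation}\label{eq:fmw1}
h_r(X)-h_{1/(1+t)}(X)\le n\Big(\frac{\chi(s)}s-\frac{\chi(t)}t\Big),\qquad 0\le t\le s,
\end{equation}
where $\chi(t)/t=1$ at $t=0$. In particular $h_r(X)\le h(X)+n/2$ for $r\ge\frac12$. The tangent inequality $\varphi(r)+(1-r)\varphi'(r)\ge0$ gives the upper bound in
\begin{equation}\label{eq:fmw2}
0\le h(X^{(r)})-h_r(X)\le n\Big(1-\frac{\log(1+s)}s\Big),
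\end{equation}
and the lower bound comes from \eqref{eq:gibbs}. We also use $0\le h(X)+\log\|f\|_\infty\le n$; see \cite{BM}.

The slicing theorem of Klartag and Lehec \cite{KL}, in the entropic form of Bobkov and Madiman \cite{BM}, provides an absolute constant $C_0$ such that every log-concave $X$ in $\R^n$ satisfies
\begin{equation}\label{eq:slicing}
0\le\tfrac12\log\det(2\pi e\Cov X)-h(X)\le C_0n.
\end{equation}
Two consequences are proved in Appendix \ref{app:cov}.

\begin{lemma}\label{lem:cov}
Put $c_0=e^{-4C_0}/8$ and $C_1=2C_0+1$. Let $W,Y$ be log-concave in $\R^n$.
\begin{enumerate}
\item[(a)] If they are independent, then $h(W+Y)-h(W)\ge c_0\tr\big(\Cov(Y)\Cov(W+Y)^{-1}\big)$.
\item[(b)] The eigenvalues $\sigma_j$ of $\Cov(W)\Cov(Y)^{-1}$ satisfy $\sum_j(\log\sigma_j-C_1)_+\le2D(W\|Y)$.
\end{enumerate}
\end{lemma}

Let $\zeta,W$ have finite entropies and second moments. By the theorems of Brenier and McCann (see \cite{Mc}), there is a convex $u$ such that $\nabla u(\zeta)$ has the law of $W$ and $h(W)=h(\zeta)+\E\log\det\nabla^2u(\zeta)$. Here $\nabla^2u$ is the Alexandrov Hessian, which is dominated by the distributional Hessian. The next lemma is the usual step in transport proofs of Sobolev inequalities \cite{CNV}.

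\begin{lemma}\label{lem:transport}
Suppose also that $\zeta$ has density $e^{-\Psi}$, where $\Psi\colon\R^n\to\R$ has Lipschitz gradient. Then $\zeta$ and $W$ can be coupled so that
$\E\langle\nabla\Psi(\zeta),W\rangle\ge n\,e^{(h(W)-h(\zeta))/n}$.
\end{lemma}

\begin{proof}
Take $W=\nabla u(\zeta)$. Integration by parts gives $\E\langle\nabla\Psi(\zeta),W\rangle\ge\E\tr\nabla^2u(\zeta)$; a cutoff is harmless since both vectors are square integrable. Now apply the arithmetic-geometric mean inequality and Jensen's inequality.
\end{proof}

Finally, let $H(\la)=-\la\log\la-(1-\la)\log(1-\la)$ and, for independent $X_1,X_2$,
\[
\Delta_\la(X_1,X_2)=\log N_r(X_1+X_2)-\la\log N_r(X_1)-(1-\la)\log N_r(X_2).
\]
By concavity of the logarithm, \eqref{eq:epi} for this pair implies $\Delta_\la\ge H(\la)/\kappa$ for every $\la\in(0,1)$. The two inequalities are equivalent when
\begin{equation}\label{eq:lambda}
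\la=\frac{N_r^\kappa(X_1)}{N_r^\kappa(X_1)+N_r^\kappa(X_2)}.
\end{equation}
The following reduction is proved in Appendix \ref{app:red}.

\begin{lemma}\label{lem:red}
Let $r$ be below a small absolute constant and let $\kappa\ge s/(3\log s)$. Suppose that $\Delta_\la(X_1,X_2)\ge H(\la)/\kappa$ whenever $\frac1{50}\le\la\le\frac{49}{50}$ and $X_1,X_2$ are independent radial log-concave vectors in $\R^n$ with $\frac1{49}\le N_r(X_1)/N_r(X_2)\le49$. Then $\alpha_n(r)\le\kappa$.
\end{lemma}

\section{Proof of Theorem \ref{thm:frac}}

Write $Z=X_{[k]}$, $\zeta=Z^{(r)}$ and $x_S=N_r(X_S)/N_r(Z)$. We construct a probability vector $\mu$ on $[k]$ such that
\begin{equation}\label{eq:core}
x_S^\kappa\le\mu(S):=\sum_{i\in S}\mu_i\qquad\text{for all nonempty }S\subset[k].
\end{equation}
This persists when $\kappa$ increases, and it implies \eqref{eq:frac} because $\sum_S\beta_S\mu(S)=1$. The link between such weights and fractional inequalities is discussed in \cite{Ma}. We give two constructions.

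\begin{proposition}\label{prop:laplace}
For every $r\in(0,1)$, there are weights satisfying \eqref{eq:core} with $\kappa=\gamma(r)$.
\end{proposition}

\begin{proposition}\label{prop:cov}
For $r\in[\frac12,1)$, there are weights satisfying \eqref{eq:core} with $\kappa$ an absolute constant.
\end{proposition}

Together they prove the theorem. Indeed, $\gamma/\alpha$ is continuous with a finite limit at $0$, hence bounded on $(0,\frac12]$, while Gaussian summands in \eqref{eq:epi} show that $\alpha\ge1$.

For Proposition \ref{prop:laplace}, center the $X_i$ and add a small independent Gaussian vector to each. This loses no generality: log-concave densities decay exponentially, so all $h_r(X_S)$ converge as the noise vanishes, and the weights range over a compact set. Now $\zeta$ has density $e^{-\Psi}$ with $\Psi$ convex and $\nabla\Psi$ Lipschitz. Directly from the definitions,
\begin{equation}\label{eq:psi}
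\E e^{s\Psi(Z)}=e^{s h_r(Z)},\qquad \E\Psi(\zeta)=h(\zeta),\qquad \E\langle\nabla\Psi(\zeta),\zeta\rangle=n.
\end{equation}
Let $\Lambda_S(\theta)=\log\E e^{\langle\theta,X_S\rangle}\ge0$, with $X_\emptyset=0$, and define
\[
m(S)=\frac2n\,\E\,\Lambda_S\big(s\nabla\Psi(\zeta)\big).
\]
By independence, $m$ is additive in $S$. Bounding $\Psi$ below by its tangent plane at $z$ gives
\begin{equation}\label{eq:tangent}
\log\E e^{s\Psi(x+X_S)}\ge s\Psi(z)+s\langle\nabla\Psi(z),x-z\rangle+\Lambda_S(s\nabla\Psi(z))\qquad(x,z\in\R^n).
\end{equation}
Taking $x=0$ and $S=[k]$ shows that $m$ is finite.

We bound $x_S$ in terms of the weight outside $S$ and, separately, the weight inside $S$. The second bound is close in spirit to the Laplace transform inequality of Nakamura and Tsuji \cite{NT}. Its proof uses a coupling with controlled mutual information, as in Courtade and Liu \cite{CL}.

\begin{lemma}\label{lem:two}
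For every nonempty $S$,
\[
\mathrm{(a)}\quad x_S\le e^{-m(S^c)/s},\qquad\qquad \mathrm{(b)}\quad (1-r)^2x_S\le1-e^{-m(S)}.
\]
\end{lemma}

\begin{proof}
(a) Let $\Phi(x)=\log\E e^{s\Psi(x+X_{S^c})}$ and $W=X_S^{(r)}$. By \eqref{eq:psi} and the Gibbs variational inequality,
\[
s\,h_r(Z)=\log\E e^{\Phi(X_S)}\ge\E\Phi(W)-D(W\|X_S).
\]
Couple $W$ and $\zeta$ by Lemma \ref{lem:transport}, so that $\E\langle\nabla\Psi(\zeta),W-\zeta\rangle\ge h(W)-h(\zeta)$. Then \eqref{eq:tangent}, applied to $S^c$ at $(x,z)=(W,\zeta)$, gives $\E\Phi(W)\ge s\,h(W)+\frac n2m(S^c)$. By \eqref{eq:gibbs}, $s\,h_r(Z)\ge s\,h_r(X_S)+\frac n2m(S^c)$, which is (a).

(b) Put $y=(1-r)^2x_S$, $t=y/(1-y)$ and $p=1/(1+t)$. By (a), $x_S\le1$, so $0<t<s$. Let $G_1,G_2$ be independent standard Gaussian vectors and $G=\sqrt y\,G_1+\sqrt{1-y}\,G_2$. Realize $X_S^{(p)}$ as $X'=\nabla u(G)$ with $u$ convex, and set $W=\E[X'\mid G_1]$.

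Then $W=\nabla v(G_1)$ for a smooth convex $v$ with $\nabla^2v(G_1)\succeq\sqrt y\,\E[\nabla^2u(G)\mid G_1]\succ0$. Concavity of $\log\det$ yields
\begin{equation}\label{eq:hW}
h(W)\ge h(X')+\tfrac n2\log y.
\end{equation}
By the Gibbs variational inequality, the Legendre transform $\Lambda_S^*(W)$ is at most the relative entropy of the conditional law of $X'$ given $G_1$ with respect to the law of $X_S$. Therefore
\begin{equation}\label{eq:cost}
\E\Lambda_S^*(W)\le D(X'\|X_S)+I(X';G_1)\le D(X'\|X_S)-\tfrac n2\log(1-y).
\end{equation}
Couple $W$ and $\zeta$ by Lemma \ref{lem:transport}. Fenchel's inequality gives
\[
\tfrac12m(S)\ge s\,e^{(h(W)-h(\zeta))/n}-\tfrac1n\E\Lambda_S^*(W).
\]
We use $se^a\ge t(1+a+\log\frac st)$, then \eqref{eq:hW}, \eqref{eq:cost} and the identity $t\,h(X')-D(X'\|X_S)=t\,h_p(X_S)$. This gives
\[
\tfrac12m(S)\ge t+t\log\tfrac st+\tfrac tn\big(h_p(X_S)-h(\zeta)\big)+\tfrac t2\log y+\tfrac12\log(1-y).
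\]
By \eqref{eq:fmw1} for $X_S$ and \eqref{eq:fmw2} for $Z$,
\[
\tfrac1n\big(h_p(X_S)-h(\zeta)\big)\ge\tfrac12\log x_S+\tfrac{\chi(t)}t-1-\log(1+s).
\]
Since $\frac s{1+s}\sqrt{x_S}=\sqrt y$ and $\chi(t)-t\log t=-t\log y-\log(1-y)$, these combine to $m(S)\ge-\log(1-y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:laplace}]
Let $m_0=-\log(1-(1-r)^2)$, so that $\gamma=s/m_0$. By Lemma \ref{lem:two}(b), $m(S)>0$ for nonempty $S$. Define $\mu(S)=m(S)/m([k])$. Fix $S$ and write $q=\mu(S)$ and $u=m(S)/m_0$.

If $u\ge\sqrt q$, Lemma \ref{lem:two}(a) gives
\[
\gamma\log\frac1{x_S}\ge\frac{m(S^c)}{m_0}=u\,\frac{1-q}q\ge\frac{1-q}{\sqrt q}\ge\log\frac1q.
\]
If $u<\sqrt q$, we use Lemma \ref{lem:two}(b) in the form $x_S\le(1-e^{-um_0})/(1-e^{-m_0})$. The derivative of $\log(1-e^{-v})$ with respect to $\log v$ is $v/(e^v-1)$, which is decreasing. Since $u<1$,
\[
\gamma\log\frac1{x_S}\ge\frac s{e^{m_0}-1}\log\frac1u=\Big(2+\frac1s\Big)\log\frac1u\ge\log\frac1q.\qedhere
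\]
\end{proof}

The exponent $\gamma(r)$ diverges as $r\to1$, so the second construction uses covariances instead.

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Here $c,C$ denote positive absolute constants. A common invertible linear map does not change the $x_S$, so assume $\Cov\zeta+\Cov Z=\Id$. Write $K_S=\Cov X_S\preceq\Id$.

Fix a nonempty proper subset $S$. Let $Y=X_{S^c}$, let $W=X_S^{(r)}$ be independent of $Y$, and put $\delta=D(W+Y\|\zeta)$. Data processing gives $D(W+Y\|Z)\le D(W\|X_S)$. Subtracting \eqref{eq:gibbs} for the pair $(X_S,W)$ from \eqref{eq:gibbs} for the pair $(Z,W+Y)$, we obtain
\[
h_r(Z)-h_r(X_S)\ge h(W+Y)-h(W)+\delta.
\]
Since $\Cov\zeta\preceq\Id$, Lemma \ref{lem:cov}(b) and the min-max principle show that at most $2\delta$ eigenvalues of $\Cov(W+Y)$ exceed $e^{C_1+1}$. Their eigenspaces contribute at most $2\delta$ to $\tr K_{S^c}$. Lemma \ref{lem:cov}(a) therefore gives
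\begin{equation}\label{eq:out}
h_r(Z)-h_r(X_S)\ge c_0e^{-C_1-1}(\tr K_{S^c}-2\delta)+\delta\ge c\tr K_{S^c}.
\end{equation}

Next, \eqref{eq:gibbs} and \eqref{eq:fmw1} give $D(Z\|\zeta)=(1-r)(h_r(Z)-h(Z))\le n$. Let $\sigma_j$ be the eigenvalues of $\Cov(Z)\Cov(\zeta)^{-1}$. By Lemma \ref{lem:cov}(b), \eqref{eq:slicing} and \eqref{eq:fmw2},
\[
0=\log\det\Cov\zeta+\sum_j\log(1+\sigma_j)\le\log\det\Cov\zeta+Cn\le2h_r(Z)+C'n.
\]
Thus $N_r(Z)\ge c$. Also $N_r(X_S)\le eN_1(X_S)\le2\pi e^2\tr K_S/n$. Hence $x_S\le C\tr K_S/n$ for every nonempty $S$, and $S=[k]$ shows that $n/C\le\tr K_{[k]}\le n$.

Set $\mu(S)=\tr K_S/\tr K_{[k]}$. Together with \eqref{eq:out}, we have for some $C\ge2$
\[
x_S\le C\mu(S),\qquad x_S\le e^{-(1-\mu(S))/C}.
\]
Write $q=\mu(S)$. If $q\le C^{-2}$, the first bound gives $x_S^2\le q$. Otherwise the second gives $x_S^{C^3}\le e^{-(1-q)/q}\le q$. So \eqref{eq:core} holds with $\kappa=C^3$.
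\end{proof}

\section{Proof of Theorem \ref{thm:dim}}

In this section $c,C>0$ depend only on $n$.

\begin{proposition}\label{prop:dim}
For $r\le\frac12$ and $\la,X_1,X_2$ as in Lemma \ref{lem:red},
\[
s\,\Delta_\la(X_1,X_2)\ge\frac{n+1}n\log\frac1r-C.
\]
\end{proposition}

\begin{proof}
Put $\la_1=\la$ and $\la_2=1-\la$, and scale so that $N_r(X_1)=1$. Write the densities as $f_i(x)=f_i(0)e^{-V_i(|x|)}$, with $V_i$ convex, nondecreasing and lower semicontinuous, and $V_i(0)=0$. Let $a_i=\max\{t:V_i(t)\le1\}$ and $a=\max(a_1,a_2)$. Convexity gives $V_i(t)\ge t/a_i-1$, so
\begin{equation}\label{eq:f0}
f_i(0)\ge c\,a^{-n}.
\end{equation}
By \eqref{eq:fmw2}, $|h(X_i^{(r)})|\le C$, so the maximum of the escort density lies in $[c,C]$. As this density has mass one, $\{t:rV_i(t)\le1\}\subset[0,C]$. Thus $a\le C$ and the escort density is at most $Ce^{-c|x|}$. With $\rho_i=|X_i^{(r)}|$ we get
\begin{equation}\label{eq:mom}
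\E\rho_i\le C,\qquad \E\log\min(\rho_i,1)\ge-C,\qquad \E V_i(\rho_i)\le n/r.
\end{equation}
The last bound is $h+\log\|f\|_\infty\le n$ for the escort.

\emph{A pointwise bound.} Fix radii $\rho_1,\rho_2>0$ with $v_i=V_i(\rho_i)<\infty$, and put $v=1+v_1+v_2$ and $\rho=\min(\rho_1,\rho_2)$. We claim that, for $|z|\le\la_1\rho_1+\la_2\rho_2+a/100$,
\begin{equation}\label{eq:point}
\log(f_1*f_2)(z)\ge\sum_i\big(\log f_i(0)-\la_iv_i\big)+n\log\rho-\frac{n-1}2\log v-C.
\end{equation}
The convolution is radially nonincreasing, so it suffices to take $z=z_1+z_2$, where $z_i=(\la_i\rho_i+a_i/100,0)\in\R\times\R^{n-1}$. Let $w=(w_1,w')$ range over the cylinder $|w_1|\le\rho/400$, $|w'|\le\rho/(400\sqrt v)$. From $\sqrt{b^2+d^2}\le b+d^2/(2b)$ for $b>0$ we get
\[
|z_i\pm w|\le\theta_i\rho_i+\frac{a_i}{100},\qquad \theta_i=\la_i\pm\frac{w_1}{\rho_i}+\frac1{400v}\in\Big[0,\frac{99}{100}\Big].
\]
The right side of the first inequality is a convex combination of $\rho_i$, $a_i$ and $0$. Hence $V_i(|z_i\pm w|)\le\theta_iv_i+1$, and
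\[
V_1(|z_1+w|)+V_2(|z_2-w|)\le\la_1v_1+\la_2v_2+w_1\Big(\frac{v_1}{\rho_1}-\frac{v_2}{\rho_2}\Big)+3.
\]
The cylinder has volume $c\rho^nv^{-(n-1)/2}$, and $w_1$ has mean zero on it. Jensen's inequality gives \eqref{eq:point}.

\emph{A test vector.} Couple the two escorts with a common direction and comonotone radii, which is their Brenier coupling. Let $W_0=\la_1X_1^{(r)}+\la_2X_2^{(r)}$. Concavity of $\log\det$ gives $h(W_0)\ge\sum_i\la_ih(X_i^{(r)})$; see \cite{Mc}. By \eqref{eq:mom}, there is $L=L(n)$ with $\P(|W_0|\le L)\ge\frac12$. Set
\[
W=W_0+\frac a{100}\,\frac{W_0}{\max(|W_0|,L)}.
\]
The map $W_0\mapsto W$ is bi-Lipschitz. Its Jacobian is at least one, and equals $(1+\frac a{100L})^n$ on the ball of radius $L$. As $a\le C$, this gives $h(W)\ge h(W_0)+ca$. By \eqref{eq:gibbs},
\begin{align*}
s\,h_r(X_1+X_2)&\ge\tfrac1rh(W)+\E\log(f_1*f_2)(W),\\
s\,h_r(X_i)&=\tfrac1rh(X_i^{(r)})+\log f_i(0)-\E V_i(\rho_i).
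\end{align*}
Applying \eqref{eq:point} at $z=W$, and then \eqref{eq:f0} and \eqref{eq:mom}, we find
\[
\frac{ns}2\Delta_\la\ge\frac{ca}r-n\log a-\frac{n-1}2\log\frac1r-C
=\Big(\frac{ca}r-n\log\frac ar\Big)+\frac{n+1}2\log\frac1r-C.
\]
The function $t\mapsto ct-n\log t$ is bounded below, which finishes the proof.
\end{proof}

Define $\kappa$ by letting $s\log2/\kappa$ equal the right side in Proposition \ref{prop:dim}. Since $2/\log2<3$, we have $\kappa\ge s/(3\log s)$ for small $r$. As $H\le\log2$, Lemma \ref{lem:red} gives $\alpha_n(r)\le\kappa$.

For the opposite bound, take $X,Y$ i.i.d.\ with the radial exponential density $f(x)=f(0)e^{-|x|}$, the example used in \cite{WL} for $n\to\infty$. The set $\{x:|x|+|z-x|\le|z|+u\}$ is an ellipsoid of volume $c(|z|+u)\big(u(2|z|+u)\big)^{(n-1)/2}$. Integrating this volume against $f(0)^2e^{-|z|-u}\,du$ gives $(f*f)(z)\le C(1+|z|)^{(n+1)/2}f(z)$. Since $\E|X^{(r)}|=n/r$, Jensen's inequality yields, for $r\le2/(n+1)$,
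\[
\frac{\log2}{\alpha_n(r)}\le\log\frac{N_r(X+Y)}{N_r(X)}\le\frac1s\Big(\frac{n+1}n\log\Big(1+\frac nr\Big)+C\Big).
\]
Theorem \ref{thm:dim} follows, because $1/s=r+O(r^2)$ and $\log2/\alpha(r)=r\log\frac1r+O(r)$. \qed

\section{Proof of Theorem \ref{thm:line}}

The Laplace density $\frac12e^{-|x|}$ has self-convolution $\frac14(1+|x|)e^{-|x|}$. Integrating $r$-th powers shows that this pair gives equality in \eqref{eq:epi} for $\kappa=\alpha_L$. Hence $\alpha_1\ge\alpha_L$. As $r\to0$,
\begin{equation}\label{eq:aL}
\alpha_L(r)\sim\frac{\log2}{2r\log(1/r)}.
\end{equation}
For the converse we adapt the transport proofs of Barthe \cite{Ba} and Rioul \cite{Ri}, replacing their Gaussian reference by a pair of Laplace laws. The log-concavity of the summands is used through the following lemma.

\begin{lemma}\label{lem:one}
Let $r\le\frac12$ and let $\nu$ be a probability measure on $[0,\infty)$ such that
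\begin{equation}\label{eq:tail}
\nu(t,\infty)\ge\frac1{1+t}\ \text{ on }\Big[0,\frac1r\Big],\qquad \nu(t,\infty)\ge\frac3{1+t}\ \text{ on }\Big[\frac1r,\frac2r\Big].
\end{equation}
Let $f$ be an even log-concave density, let $T$ be the increasing map carrying $\frac r2e^{-r|t|}$ to $f^r/\int f^r$, and put $w=-s\log T'$. Then $0\le w'\le1-r$ a.e.\ on $(0,\infty)$, and
\[
\int w\,d\nu\ge\log\int_0^\infty e^{w(t)-t}\,dt.
\]
\end{lemma}

\begin{proof}
Write $f=f(0)e^{-V}$ and $d(t)=t-V(T(t))$ for $t\ge0$; this function is locally Lipschitz. The transport equation reads $T'=T'(0)e^{-rd}$. Thus $w=w(0)+(1-r)d$, and $e^{w(t)-t}$ is proportional to $f(T(t))T'(t)$.

Convexity of $V$ gives $pV'(x)\int_x^\infty f^p\le f^p(x)$ for $p>0$. Since $T'f^r(T)=r\int_T^\infty f^r$, the case $p=r$ shows that $0\le V'(T)T'\le1$. Hence $0\le d'\le1$, as claimed. The case $p=1$ and the bound $w'\le1-r$ give, respectively, the two estimates in
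\[
J(t):=e^{t-w(t)}\int_t^\infty e^{w(x)-x}\,dx\le\min\Big\{\frac1{1-d'(t)},\frac1r\Big\}.
\]
Using the first when $d'\le1-r$ and the second otherwise, we get $J-1\le d'/r\le2w'/r$ a.e.

Define
\[
F(t)=\log\Big(\int_0^te^{w(x)-x}\,dx+e^{w(t)-t}\Big),\qquad P(t)=e^{w(t)-t-F(t)}.
\]
Then $F(0)=w(0)$ and $F'=w'P\ge0$. Moreover $P(t)\le1/(1+t)$, because $w(x)-x$ is decreasing. For a.e.\ $t\le2/r$,
\[
\log\int_0^\infty e^{w(x)-x}\,dx=F(t)+\log\big(1+P(t)(J(t)-1)\big)\le F(2/r)+\frac{2w'(t)}{r(1+t)}.
\]
Averaging over $t\in[1/r,2/r]$ and using \eqref{eq:tail}, we bound the left side by
\[
w(0)+\int_0^{2/r}\frac{w'(t)}{1+t}\,dt+2\int_{1/r}^{2/r}\frac{w'(t)}{1+t}\,dt\le w(0)+\int_0^\infty w'(t)\,\nu(t,\infty)\,dt=\int w\,d\nu.\qedhere
\]
\end{proof}

We now describe the reference pair. For $|\tau|<1/r$, put $\eps=\tau r$, $b_1=1-\eps$ and $b_2=1+\eps$. Let $L_1,L_2$ be independent with densities $\ell_i(x)=\frac{b_i}2e^{-b_i|x|}$. Their sum has density
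\begin{equation}\label{eq:g}
g_\tau(z)=\frac{1-\eps^2}4\,e^{-|z|}\Big(\cosh\eps z+\frac{\sinh\eps|z|}\eps\Big).
\end{equation}
Formulas at a zero value of the parameter are read by continuity. Let $(A_1,A_2)$ have density proportional to $\ell_1(x)\ell_2(y)g_\tau(x+y)^{r-1}$. Then $\zeta=A_1+A_2$ has the law of $(L_1+L_2)^{(r)}$.

Let $\xi(z,u)$ be the $u$-quantile of $A_1$ given $\zeta=z$. Thus $A_1=\xi(\zeta,U)$, with $U$ uniform on $(0,1)$ and independent of $\zeta$. By the implicit function theorem, $\partial_z\xi$ exists and is continuous in $(z,u,\tau)$. Since the $\ell_i$ are log-concave, the conditional laws of both $A_1$ and $A_2$ have monotone likelihood ratio in $z$ (compare Efron \cite{Ef}). Hence
\[
\pi_1:=\partial_z\xi(\zeta,U)\in[0,1],\qquad \pi_2:=1-\pi_1.
\]

\begin{lemma}\label{lem:ref}
There is $\tau_0>0$ such that the following hold for all sufficiently small $r$.
\begin{enumerate}
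\item[(a)] Every $\la\in[\frac1{50},\frac{49}{50}]$ equals $\E\pi_1$ for some $|\tau|\le\tau_0$.
\item[(b)] For $|\tau|\le\tau_0$ and $i=1,2$, the law $\nu_i$ of $b_i|A_i|$ under the weight $(1-\pi_i)/\E(1-\pi_i)$ satisfies \eqref{eq:tail}.
\item[(c)] For $|\tau|\le\tau_0$, the pair $L_1,L_2$ satisfies \eqref{eq:epi} with $\kappa=\alpha_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry it is enough to study $z>0$. Given $\zeta=z$, the density of $A_1$ is $\psi_z/B(z)$, where
\[
\psi_z(x)=\begin{cases}e^{2x},&x<0,\\ e^{2\eps x},&0\le x\le z,\\ e^{2\eps z-2(x-z)},&x>z,\end{cases}
\qquad B(z)=\frac12+\int_0^ze^{2\eps x}\,dx+\frac12e^{2\eps z}.
\]
When $0<\xi<z$, we have $\frac12+\int_0^\xi e^{2\eps x}dx=uB(z)$, and so $\partial_z\xi=(1+\eps)ue^{2\eps(z-\xi)}$.

Let $r\to0$ and $\tau\to\sigma\in\R$. By \eqref{eq:g} and dominated convergence, the density of $r|\zeta|$ tends to $e^{-t}$ in $L^1(0,\infty)$. Fix $t>0$ and $u\in(0,1)$. The outer pieces of $\psi_{t/r}$ have bounded mass, while the middle piece has mass of order $1/r$. So eventually $0<\xi(t/r,u)<t/r$, and
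\begin{equation}\label{eq:lim}
r\,\xi(t/r,u)\to\frac{\log(1-u+ue^{2\sigma t})}{2\sigma},\qquad
\partial_z\xi(t/r,u)\to\frac{ue^{2\sigma t}}{1-u+ue^{2\sigma t}}\in(0,1).
\end{equation}

(a) The resulting limit of $\E\pi_1$ tends to $1$ as $\sigma\to\infty$ and to $0$ as $\sigma\to-\infty$. Fix $\tau_0$ so that it exceeds $\frac{49}{50}$ at $\tau_0$ and is below $\frac1{50}$ at $-\tau_0$. For small $r$, continuity in $\tau$ gives (a).

(b) The first limit in \eqref{eq:lim} runs through $(0,t)$ as $u$ runs through $(0,1)$. By Fatou's lemma and compactness of $[-\tau_0,\tau_0]$, there is therefore $c>0$ with
\[
\E\big[(1-\pi_i)\mathbf 1_{\{b_i|A_i|>2/r\}}\big]\ge c
\]
for $i=1,2$, $|\tau|\le\tau_0$ and small $r$. In particular $\E(1-\pi_i)\ge c$ and $\nu_i(2/r,\infty)\ge c$. Once $r\le c/3$, this proves \eqref{eq:tail} for $t\ge1/c$.

For $|x|\le2/c$ and small $r$ we have $\psi_z(x)\le2$, so the density of $A_1$ at $x$ is at most $2\E[1/B(|\zeta|)]$. This tends to zero uniformly in $|\tau|\le\tau_0$, because $B\ge\frac12$ and $B(|\zeta|)\to\infty$ in probability. Replacing $\tau$ by $-\tau$ gives the same bound for $A_2$. Hence $\nu_i[0,t]\le o(1)\,t\le t/(1+t)$ uniformly for $t\le1/c$, which completes (b).

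(c) By \eqref{eq:g}, $g_\tau(z)/g_0(z)\ge(1-\eps^2)(1+\eps^2z^2/6)$. The density $g_0^r/\int g_0^r$ gives mass at least $1/e$ to $\{r|z|\ge1\}$. By Jensen's inequality,
\[
\frac2{1-r}\log\frac{\int g_\tau^r}{\int g_0^r}\ge\frac2s\Big(\frac1e\log\Big(1+\frac{\tau^2}6\Big)+\log(1-\eps^2)\Big)\ge c'r\tau^2
\]
for small $r$, with $c'=c'(\tau_0)>0$. Equality holds in \eqref{eq:epi} at $\tau=0$, and $N_r(L_i)$ is proportional to $b_i^{-2}$. It therefore suffices to compare $c'r\tau^2$ with
\[
\frac1\kappa\log\frac{b_1^{-2\kappa}+b_2^{-2\kappa}}2=-\log(1-\eps^2)+\frac1\kappa\log\cosh\Big(\kappa\log\frac{b_2}{b_1}\Big)\le C(1+\kappa)r^2\tau^2.
\]
Since $r\kappa\to0$ by \eqref{eq:aL}, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $r$ be small, let $X_1,X_2$ be independent with even log-concave densities $f_1,f_2$, and let $\frac1{50}\le\la\le\frac{49}{50}$. Choose $|\tau|\le\tau_0$ with $\E\pi_1=\la$. Let $T_i$ be the increasing map carrying $L_i^{(r)}$ to $X_i^{(r)}$. Put $w_i=-s\log T_i'$ and $\delta_i=s\big(h_r(X_i)-h_r(L_i)\big)$. Raising the transport equation to the power $1/r$ gives
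\begin{equation}\label{eq:pull}
f_i(T_i)\,T_i'=e^{\delta_i+w_i}\ell_i,\qquad\text{hence}\qquad \delta_i=-\log\E e^{w_i(L_i)}.
\end{equation}
Apply Lemma \ref{lem:one} to $t\mapsto T_i(t/b_i)$ and $\nu_i$. It shows that $T_i$ and $w_i$ are Lipschitz, so all terms below are finite, and that
\begin{equation}\label{eq:key}
\E\big[(1-\pi_i)w_i(A_i)\big]\ge-\delta_i\,\E(1-\pi_i).
\end{equation}

Set $W=T_1(A_1)+T_2(A_2)$. Given $U$, this is an increasing $C^1$ function of $\zeta$. Therefore
\[
h(W)\ge h(W\mid U)=h(\zeta)+\E\log\sum_i\pi_iT_i'(A_i)\ge h(\zeta)-\frac1s\sum_i\E\big[\pi_iw_i(A_i)\big].
\]
The likelihood ratio of $(A_1,A_2)$ to $(L_1,L_2)$ depends only on the sum. So data processing and \eqref{eq:pull} give
\begin{align*}
D(W\|X_1+X_2)&\le D\big((T_1(A_1),T_2(A_2))\,\big\|\,(X_1,X_2)\big)\\
&=D(\zeta\|L_1+L_2)-\sum_i\big(\delta_i+\E w_i(A_i)\big).
\end{align*}
Inserting both estimates into \eqref{eq:gibbs} and using \eqref{eq:key}, we obtain
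\[
s\,h_r(X_1+X_2)-s\,h_r(L_1+L_2)\ge\sum_i\Big(\delta_i+\E\big[(1-\pi_i)w_i(A_i)\big]\Big)\ge\la\delta_1+(1-\la)\delta_2.
\]
Thus $\Delta_\la(X_1,X_2)\ge\Delta_\la(L_1,L_2)$, which is at least $H(\la)/\alpha_L$ by Lemma \ref{lem:ref}(c). By \eqref{eq:aL}, $\alpha_L\ge s/(3\log s)$ for small $r$, and Lemma \ref{lem:red} gives $\alpha_1\le\alpha_L$.
\end{proof}

\section{Concluding Remarks}

We do not know whether \eqref{eq:frac} holds with $\kappa=\alpha(r)$. The exponent in Theorem \ref{thm:frac} stays bounded as $r\to1$ but does not tend to one, so the sharp Shannon inequality is not recovered in the limit.

Theorems \ref{thm:dim} and \ref{thm:line} concern small orders, and we have not computed $r_0$. Some restriction is necessary in Theorem \ref{thm:line}. The Shannon EPI is strict for Laplace variables, so $\alpha_L(r)<1$ for $r$ near $1$, whereas Gaussian variables force $\alpha_1(r)\ge1$.

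\appendix

\section{Proof of Lemma \ref{lem:cov}}\label{app:cov}

(a) After a linear map, $\Cov(W+Y)=\Id$ and $\Cov Y$ is diagonal with entries $1\ge a_1\ge\dots\ge a_n$. For $j\ge0$ with $2^j\le n$, let $B_j$ be the set of integers in $(2^{j-1},2^j]$, so that $|B_j|\ge2^{j-1}$. Write $Y_j,W_j$ for the coordinates in $B_j$, and $Y_{<j}$ for the earlier blocks of $Y$. The chain rule and data processing give
\[
h(W+Y)-h(W)=I(Y;W+Y)\ge\sum_j\big(h(W_j+Y_j\mid Y_{<j})-h(W_j)\big).
\]
Applying \eqref{eq:slicing} to $(Y_{<j},Y_j)$ and to $Y_{<j}$, we get
\[
h(Y_j\mid Y_{<j})\ge\tfrac12|B_j|\log(2\pi e\,a_{2^j})-2C_0|B_j|.
\]
Also $h(W_j)\le\frac12|B_j|\log(2\pi e)$. By the conditional Shannon EPI, the $j$-th term of the sum is at least
\[
\tfrac12|B_j|\log\big(1+e^{-4C_0}a_{2^j}\big)\ge c_0\,2^ja_{2^j}.
\]
Since the $a_i$ decrease, $\sum_j2^ja_{2^j}\ge\sum_ia_i$, and (a) follows.

(b) Assume $\Cov Y=\Id$. Let $P$ project onto the span of the eigenvectors of $\Cov W$ with $\log\sigma_j>C_1$, and let $d$ be its rank. We may assume $d\ge1$ and $D(W\|Y)<\infty$. By \eqref{eq:gibbs} and \eqref{eq:fmw1} at order $\frac12$,
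\[
h(PW)-D(PW\|PY)\le h_{1/2}(PY)\le\tfrac d2\log(2\pi e)+\tfrac d2.
\]
By \eqref{eq:slicing}, $h(PW)\ge\frac12\sum\log(2\pi e\sigma_j)-C_0d$, where the sum runs over the selected eigenvalues. Since $D(PW\|PY)\le D(W\|Y)$, (b) follows. \qed

\section{Proof of Lemma \ref{lem:red}}\label{app:red}

Replacing the densities of $X_1,X_2$ by their symmetric decreasing rearrangements preserves each $h_r(X_i)$. It preserves log-concavity by the Brunn--Minkowski inequality, and it does not increase $h_r(X_1+X_2)$ by the theorem of Wang and Madiman \cite{WM}. So we may assume that both vectors are radial.

Choose $\la$ by \eqref{eq:lambda}. If $\frac1{50}\le\la\le\frac{49}{50}$, the hypothesis applies, because $\kappa\ge1$. By symmetry it remains to treat $\la<\frac1{50}$.

Let $\eta(t)=\log(1+t)+t\log(1+1/t)$. Combining the sharp reverse Young inequality with \eqref{eq:fmw1}, Marsiglietti and Melbourne \cite[Section 3]{MM} proved that
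\[
s\,\Delta_\la(X_1,X_2)\ge\eta(\la s)+\eta((1-\la)s)-\eta(s)
\]
for all independent log-concave $X_1,X_2$ and $\la\in(0,1)$. As $\eta'(t)\le1/t$, we have $\eta(s)-\eta((1-\la)s)\le2\la\le H(\la)$. It is thus enough to show $\eta(\la s)\ge4H(\la)\log s$ for large $s$, since this gives $s\Delta_\la\ge3H(\la)\log s\ge sH(\la)/\kappa$.

If $\la\ge s^{-1/2}$, then $\eta(\la s)\ge\frac12\log s$, while $H(\la)\le H(\frac1{50})<\frac18$. If $\la<s^{-1/2}$, Bernoulli's inequality gives $(1+\frac1{\la s})^{s^{3/4}}\ge\la^{-1}s^{-1/4}\ge\la^{-1/2}$. Hence
\[
\eta(\la s)\ge\tfrac12s^{1/4}\la\log\tfrac1\la\ge\tfrac14s^{1/4}H(\la),
\]
which suffices for large $s$. \qed

\end{document}
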